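# HOW DEEP IS THE BARREN PLATEAU OF A HAMMING WEIGHT PRESERVING ANSATZ?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hamming Weight (HW) preserving circuits confine a variational algorithm to a subspace of dimension $d=\binom nk$. Yan et al. (2024a) estimated their gradient variance as $16k^2(n-k)^2/(n^4d)$ by treating both halves of the circuit as Haar random. We ask when an actual circuit obeys such a law. We consider $n\ge5$ qubits, one fixed two-qubit HW preserving gate with nonzero hopping, any connected layout, independent angles with a density, and the cost $\langle Z_1\rangle$. For every gate outside one family, which we call tilted, we compute the limiting variance. We prove that it is reached, to exponential accuracy, once the differentiated gate has polynomially many layers on each side. The polynomial is in $n$ and in an inverse flux parameter that is bounded for the BS, RBS and XY gates. For every tilted gate this conclusion fails. We construct a universal nearest-neighbor ansatz and a particular input state whose variance stays at $\Theta(n^{-3})$ from polynomial to exponential depth, although at half filling its limit is exponentially small.

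## 1 INTRODUCTION

Variational Quantum Algorithms (VQAs) often come with a conserved particle number or a cardinality constraint. HW preserving circuits enforce this constraint exactly, and their usefulness depends on whether they suffer from barren plateaus (McClean et al., 2018). Theorem 3.5 of Yan et al. (2024a) states that, for the observable $Z_1$,

$$\mathrm{Var}_\theta[\partial_lC]\approx V_0:=\frac{16k^2(n-k)^2}{n^4d}.\tag{1}$$

Its proof replaces the circuits on both sides of the differentiated gate by Haar random unitaries on the subspace. The later version (Yan et al., 2024b) does the same. General variance formulas also need a design assumption or an unquantified spectral gap (Fontana et al., 2024; Ragone et al., 2024; Xie et al., 2026). Polynomial gaps are known for particular ensembles, such as Haar random number-conserving gates (Yada, 2026) and exchange gates (Liang & Zhu, 2026).

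An ansatz built from a single one-parameter gate need not resemble these ensembles. It may not be universal on any few neighboring qubits, and its symmetries may be broken only by a phase accumulated around a long cycle. We determine what replaces Eq. 1 for such circuits, and at what depth. **Our contributions are:**

1) For every non-tilted gate, every connected layout and every weight, we find the limiting variance and prove convergence without a design assumption (Theorem 3.1). The depth is polynomial in $n$ and in the inverse of a flux parameter $\Delta$.

2) We show that this set of gates cannot be enlarged. Every tilted gate gives a universal ansatz that, for an explicit input, has no barren plateau between polynomial and exponential depth, even at half filling (Theorem 3.2). Thus universality does not imply Eq. 1 at polynomial depth, even with a fixed local gate and uniformly random angles.

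3) We evaluate the result on the BS, RBS and XY ansätze. Depending on the case, Eq. 1 is correct, is off by a constant, or is off by an exponential factor.

## 2 PRELIMINARIES

### 2.1 HAMMING WEIGHT PRESERVING CIRCUITS

Let $n\ge5$ and $1\le k\le n-1$. Let $\Omega$ be the set of $n$-bit strings of weight $k$ and $\mathcal H$ their span. Put $d=|\Omega|$ and $p=\frac{k(n-k)}{n(n-1)}$. *Half filling* means $2k=n$. With $\sigma^+=|1\rangle\langle0|$, define

$$h_{ij}(\zeta)=\zeta\sigma_i^-\sigma_j^++\bar\zeta\sigma_i^+\sigma_j^-,\qquad E_{ij}=\tfrac12(1-Z_iZ_j),\qquad S_{ij}=\tfrac12(Z_i-Z_j).$$

The general gate of Yan et al. (2024a) is generated by

$$H_{ij}=\begin{pmatrix}0&0&0&0\\0&a&b&0\\0&\bar b&c&0\\0&0&0&0\end{pmatrix}=\alpha E_{ij}+\beta S_{ij}+h_{ij}(b),\qquad \alpha=\frac{a+c}2,\quad\beta=\frac{a-c}2 .$$

We assume $b\ne0$, since otherwise the cost below is constant, and write $\omega=b/|b|$.

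**Definition 2.1** *The gate is tilted if $ac=|b|^2$ and $a\ne c$.*

A *layout* is a set of arcs $(i,j)$ whose underlying simple graph $G$ is connected. An edge is *two-way* if both of its arcs are present. A layer applies $e^{i\theta H_{ij}}$ once for each arc, in a fixed order. All angles are independent with a common law $\mu$ that has a density. The cost is $C=\langle\psi|U^\dagger Z_1U|\psi\rangle$ for a unit vector $\psi\in\mathcal H$. A parameter is *$L$-deep* if at least $L$ complete layers lie on each side of it.

**Definition 2.2** *The net length of a closed walk is the number of arcs it traverses forward minus the number it traverses backward. The period $g\ge0$ is the greatest common divisor of all net lengths. The flux parameter is $\Delta=|\omega^{4g}-1|$ if $a=c$ and this number is nonzero, and $\Delta=1$ otherwise.*

A one-way ring has $g=n$, and $G$ is bipartite exactly when $g$ is even. If $\omega$ is a root of unity, $\Delta$ is bounded below independently of the layout.

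Throughout, $K$ denotes positive constants depending only on the gate and $\mu$, and $B$ denotes absolute constants. Both may change between occurrences. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### 2.2 DYNAMICAL LIE ALGEBRA AND HIDDEN SYMMETRIES

Let $\mathfrak g$ be the real span of the identity, the $H_{ij}$ and their iterated brackets $i[\cdot,\cdot]$, all restricted to $\mathcal H$. The ansatz is *universal* if $\mathfrak g$ contains every Hermitian operator on $\mathcal H$.

Choose integers $y_j$ with $y_j-y_i\equiv1\pmod g$ on every arc, for example net lengths along a spanning tree. For $|\nu|=1$ with $\nu^g=1$, let $D_\nu|x\rangle=\nu^{\sum_jy_jx_j}|x\rangle$. Conjugation by $D_\nu$ sends $h_{ij}(\zeta)$ to $h_{ij}(\nu\zeta)$ on every arc. Let $J$ be complex conjugation. Each of the following operators commutes with every gate $e^{i\theta H_{ij}}$ when its condition holds.

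| Symmetry | Condition | $\chi$ |
|---|---|---|
| $P=D_{\omega^2}X^{\otimes n}$ | $2k=n,\ a=c,\ \omega^{2g}=1$ | $-1$ |
| $T=D_{-\omega^2}J$ | $a=c=0,\ (-\omega^2)^g=1$ | $+1$ |
| $Q=D_{-1}X^{\otimes n}J$ | $2k=n,\ a=-c,\ g$ even | $-1$ |

Let $\Gamma$ consist of $1$ and those of $P,T,Q$ whose condition holds, and set $\chi(1)=1$. Any two conditions imply the third, so $\Gamma$ is a group up to phases. We have $\gamma Z_1\gamma^{-1}=\chi(\gamma)Z_1$, $T^2=1$ and $Q^2=\pm1$. We rescale $P$ so that $P^2=1$. Define

$$\kappa=\sum_{\gamma\in\Gamma}\chi(\gamma)|\langle\psi|\gamma\psi\rangle|^2,\qquad \eta=\sum_{\gamma\in\Gamma\cap\{T,Q\}}\chi(\gamma)\gamma^2,\qquad \iota=\begin{cases}|\Gamma|,&\Gamma\subseteq\{1,T\},\\0,&\text{otherwise.}\end{cases}$$

The spectral variance of the generator on $\mathcal H$ is $\sigma^2=p(a^2+c^2+2|b|^2)-p^2(a+c)^2$.

## 3 TRAINABILITY AT FINITE DEPTH

### 3.1 POLYNOMIAL DEPTH FOR NON-TILTED GATES

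**Theorem 3.1** *Suppose that the gate is not tilted, or that every edge is two-way. Every $L$-deep parameter satisfies*

$$\big|\mathrm{Var}_\theta[\partial_lC]-V\big|\le Kd\,\exp\!\big(-L(\Delta/n)^B/K\big),\tag{2}$$

*where $V$ is given as follows.*

*(a) Unless (b) or (c) applies,*

$$V=\frac{8k(n-k)\sigma^2}{n^2}\cdot\frac{d\,(\kappa d-\iota)(d+2\eta)}{(d^2+\eta d-\iota)^2}.\tag{3}$$

*(b) Suppose $a=-c$ and $G$ is a path or a cycle. Let $R$ be the one-body density matrix of $\psi$ under the Jordan–Wigner map along $G$. Let $R_0$ be the traceless part of $\frac12(R+TRT^{-1})$ if $T\in\Gamma$, with $T$ acting on weight one, and of $R$ otherwise. Then*

$$V=\frac{32|b|^2\|R_0\|_2^2}{n(n-1)(n+2)}\ \text{ if }T\in\Gamma,\qquad V=\frac{16(a^2+|b|^2)\|R_0\|_2^2}{(n+1)(n^2-1)}\ \text{ otherwise.}\tag{4}$$

*(c) Suppose $a=c=\pm|b|$ and $\nu=-b/a$ satisfies $\nu^g=1$. For $0\le r\le\min(k,n-k)$, let $\Pi_r$ project onto the image under $D_\nu$ of the total spin $n/2-r$ subspace of $\mathcal H$. Its rank is $m_r=\binom nr-\binom n{r-1}$. Put $w_r=\|\Pi_r\psi\|^2$ and $f_r=\frac{r(n-r+1)}{n(n-1)}$. Let $O_{rs}$ be the block $\Pi_rZ_1\Pi_s$, with its trace removed if $r=s$. Then*

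$$V=4a^2\sum_{(r,s)\ne(0,0)}\frac{w_rw_s\|O_{rs}\|_2^2\,(f_r+f_s-2f_rf_s)}{N_{rs}},\tag{5}$$

*where $N_{rs}=m_rm_s$ for $r\neq s$ and $N_{rr}=(m_r+1)(m_r^2-1)/m_r$.*

The proof is in Apx. B–D. Since $d\le2^n$, a depth polynomial in $n/\Delta$ makes the error smaller than $d^{-2}$.

For a computational basis input the three cases simplify.

- In (a), $\kappa\in\{1,2\}$ and $V=\Theta(V_0)$.
- In (b), $\|R_0\|_2^2=k(n-k)/n$ and $V=\Theta(k(n-k)/n^4)$.
- In (c), the $\Pi_r$ have constant diagonal by permutation symmetry. Hence $w_r=m_r/d$ and $V\le4a^2/d$.

So for such inputs, with $k/n$ bounded away from $0$ and $1$ and $1/\Delta$ polynomial, the ansätze of Theorem 3.1 reach a barren plateau at polynomial depth in every case except (b).

### 3.2 A UNIVERSAL ANSATZ WITH AN EXPONENTIALLY DELAYED PLATEAU

For a tilted gate, let $q\in(0,1)$ be defined by $q^2=\min(|a|,|c|)/\max(|a|,|c|)$.

**Theorem 3.2** *Fix a tilted gate. Let $n\ge K$ and $1\le k\le n/2$. There are a layout on the path $1,2,\dots,n$, with only the first two edges two-way, and an explicit input $\psi$ with the following properties.*

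*(i) The ansatz is universal. As $L\to\infty$, the variance of an $L$-deep parameter tends to Eq. 3 with $\Gamma=\{1\}$, which is $\Theta(V_0)$.*

*(ii) If the circuit has at most $q^{-n/16}$ layers, every $Kn^B$-deep parameter satisfies*

$$K^{-1}n^{-3}\le\mathrm{Var}_\theta[\partial_lC]\le Kn^{-3}.$$

The proof is in Apx. E. At $k=\lfloor n/2\rfloor$ the limit is $\Theta(\sqrt n\,2^{-n})$, so Eq. 2 fails although $\Delta=1$. Consequently, Eq. 2 holds on all layouts, with $V$ the limiting variance, if and only if the gate is not tilted.

The mechanism is a domain wall. A tilted gate annihilates a state whose particles are packed against one end of the path. A single excitation of this state moves in a space of dimension $n-1$. The two reversed gates make the ansatz universal, but they sit at the empty end and couple this space to its complement only exponentially weakly.

## 4 EXAMPLES

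The gates below have $1/\Delta=O(1)$, so each value is reached at polynomial depth. The symbol $\sim$ means up to a factor $1+O(1/n)$. The input is a basis state unless stated otherwise.

| Ansatz | Case | $V$ |
|---|---|---|
| XY, complete graph | (a) | $\sim V_0$ |
| XY, complete graph, half filling, uniform superposition input | (a), $\kappa=0$ | $0$ |
| RBS, complete graph | (a), $\kappa=2$ | $\sim2V_0$ |
| RBS, ring | (b) | $\frac{32k(n-k)}{n^2(n-1)(n+2)}$ |
| BS, complete graph, or one-way ring with $8\nmid n$ | (a) | $\sim\frac{1-p}2V_0$ |
| BS, one-way ring with $8\mid n$ | (c) | $\le1/d$ |

Here XY has $(a,b,c)=(0,1,0)$, RBS has $(0,-i,0)$, and BS has $(\frac12,\frac12e^{i\pi/4},\frac12)$. In the last row the BS ansatz conserves a twisted total spin and is not universal.

## 5 CONCLUSION AND LIMITATION

For non-tilted gates, the finite-depth gradient variance of an HW preserving ansatz is governed by a few symmetries that can be read off from the gate and the layout. For tilted gates, even universality does not determine the variance at subexponential depth.

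The exponent $B$ is not optimized, and Theorem 3.1 concerns only parameters far from both ends of the circuit. We do not treat all layouts of tilted gates. Theorem 3.2 uses a particular input, and its dynamics is well approximated by an $(n-1)$-dimensional model, so it gives no quantum advantage.

## A RELATED WORKS

**Variance formulas.** Larocca et al. (2022) related barren plateaus to the dimension of a controllable subspace. Lemma B.2 below is a standard Schur orthogonality computation, found in various forms in Fontana et al. (2024), Ragone et al. (2024), Diaz et al. (2023) and Xie et al. (2026). Polynomial variance for free fermions is a known phenomenon. Mao et al. (2023) study excitation circuits at infinite depth. Monbroussou et al. (2023) treat RBS circuits with a loss that is linear in the amplitudes.

**Convergence rates.** Hearth et al. (2023), Li et al. (2024) and Yada (2026) study number-conserving ensembles with richer local randomness. Yada's rates are sharp, while ours are only polynomial. For case (c) we use the gap of Liang & Zhu (2026). Our proof borrows canonical paths from Diaconis & Saloff-Coste (1993) and the use of the Casimir operator from Haah et al. (2024).

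**Generated algebras.** The special role of paths and cycles appears in Brod & Childs (2014) and Kökcü et al. (2024). Algebras of particular HW preserving gates are studied by Bai & Marvian (2023), Yan et al. (2024b), Kordonowy & Leipold (2025) and Stergiou & Sawaya (2026). The last of these isolates two-level rotations by dressing hopping terms with $Z$ strings. We need a quantitative version of this idea, because identifying the algebra gives no bound on the depth.

**Tilted gates.** These are Temperley–Lieb generators of the XXZ chain (Pasquier & Saleur, 1990), whose domain wall states are classical (Alcaraz et al., 1995). Han et al. (2024) found exponentially slow relaxation in other constrained chains perturbed at a boundary.

## B FROM A POINCARÉ INEQUALITY TO THE VARIANCE

Let one layer have generators $H_1,\dots,H_m$ on a finite-dimensional space, with eigenvalues among those of the fixed gate. Let $\mathbb G$ be the compact group generated by the gates. For a Hermitian $A$ and an operator $v$ on two copies of the space, define

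$$\hat Av=[A\otimes1+1\otimes A,\,v],\qquad N(A)=\|\hat Av\|_2,\qquad\delta(v)=\max_rN(H_r).$$

Let $\mathcal V_0$ be the common kernel of the $\hat H_r$. The Haar average over $\mathbb G$ is the orthogonal projection onto $\mathcal V_0$.

Consider $C=\mathrm{Tr}(U\rho U^\dagger O)$ with $\rho$ and $O$ Hermitian. Split $U=U_+U_-$ just after the differentiated gate, whose generator is $H$. Then

$$\partial_lC=\mathrm{Tr}\big(\rho_-\,i[O_+,H]\big),\qquad\rho_-=U_-\rho U_-^\dagger,\quad O_+=U_+^\dagger OU_+ .$$

Let $V$ be the second moment of this expression when $U_\pm$ are independent and Haar distributed in $\mathbb G$.

**Lemma B.1** *If $\|v\|_2\le\Lambda\delta(v)$ for all $v\perp\mathcal V_0$, then every $L$-deep parameter satisfies*

$$|\mathrm{Var}[\partial_lC]-V|\le K\|\rho\|_2^2\|O\|_2^2\,e^{-L/(Km\Lambda^2)}.$$

*Proof.* Averaging the $r$-th gate applies $\varphi(\hat H_r)$, where $\varphi$ is the characteristic function of $\mu$. The nonzero eigenvalues of $\hat H_r$ lie in a finite set determined by the gate, and $|\varphi|^2\le1-1/K$ on this set.

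Let $M_r$ project onto the range of $\hat H_r$. Take $v_0=v\perp\mathcal V_0$ and put $v_r=\varphi(\hat H_r)v_{r-1}$. Then

$$\|M_rv_{r-1}\|_2^2\le K\big(\|v_{r-1}\|_2^2-\|v_r\|_2^2\big),\qquad\|v_r-v_{r-1}\|_2\le2\|M_rv_{r-1}\|_2 .$$

Hence $\|M_rv\|_2\le2\sum_j\|M_jv_{j-1}\|_2$, and Cauchy–Schwarz gives $\delta(v)^2\le Km(\|v\|_2^2-\|v_m\|_2^2)$. One layer therefore contracts $\mathcal V_0^\perp$ by a factor $\xi\le e^{-1/(Km\Lambda^2)}$. The same holds for its adjoint.

Thus $\mathbb E\rho_-^{\otimes2}$ and $\mathbb EO_+^{\otimes2}$ are within $\xi^L\|\rho\|_2^2$ and $\xi^L\|O\|_2^2$ of their Haar values. By independence, $\mathbb E(\partial_lC)^2$ is within $8\|H\|^2\|\rho\|_2^2\|O\|_2^2\xi^L$ of $V$.

Applying the contraction to $\rho\otimes1$ shows that $\mathbb E\rho_-$ is within $\xi^L\|\rho\|_2$ of an operator commuting with $H$. So $|\mathbb E\,\partial_lC|\le2\|H\|\|\rho\|_2\|O\|_2\xi^L$. ∎

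**Lemma B.2** *Suppose that, up to a $\mathbb G$-fixed operator, $O$ lies in a sum of pairwise inequivalent irreducible real $\mathbb G$-modules $W$ of Hermitian operators. Let $t_W$ be the trace of $[H,[H,\cdot]]$ on $W$, and let a subscript $W$ on an operator denote orthogonal projection. Then*

$$V=\sum_W\frac{\|\rho_W\|_2^2\,\|O_W\|_2^2\,t_W}{(\dim W)^2}.$$

*Proof.* The map $i[\cdot,H]$ kills fixed operators and preserves each $W$. By Schur's lemma, the second-moment matrix of $\rho_-$ is $\|\rho_W\|_2^2/\dim W$ times the identity on $W$, with no cross terms between modules. The same holds for $O_+$. Averaging over $U_-$ and then $U_+$ gives the formula. ∎

**Cheap operators.** Write $\mathrm{poly}$ for any bound $K(n/\Delta)^B$. Call $A\in\mathfrak g$ *cheap* if $\|A\|\le\mathrm{poly}$ and $N(A)\le\mathrm{poly}\cdot\delta(v)$ for every $v$. The function $N$ is a seminorm. From $\|\hat A\|\le4\|A\|$ and $\|e^{i\hat A}v-v\|_2\le N(A)$ we get

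$$N(i[A,A'])\le4\|A\|N(A')+4\|A'\|N(A),\tag{6}$$

$$N(UAU^\dagger)\le N(A)+4\|A\|\sum_rN(A_r)\quad\text{for }U=\prod_re^{iA_r}.\tag{7}$$

A *short word* is a product of $\mathrm{poly}$ factors $e^{iA_r}$ with each $A_r$ cheap. Cheapness is preserved by a bracket, by a real linear combination with total coefficient at most $\mathrm{poly}$, and by conjugation with a short word. These operations will be nested only a bounded number of times.

## C THE POINCARÉ INEQUALITY

Let $\mathfrak g_\Gamma$ consist of the traceless Hermitian $A$ on $\mathcal H$ such that all $e^{i\theta A}$ commute with $\Gamma$, and $\mathrm{Tr}(PA)=0$ if $P\in\Gamma$. At half filling $n\geq6$, so $\mathrm{Tr}P=\mathrm{Tr}(PH_{ij})=0$. Hence $\mathfrak g\subseteq\mathfrak g_\Gamma+\mathbb R1$.

Let $W$ consist of the traceless Hermitian $A$ with $\gamma A\gamma^{-1}=\chi(\gamma)A$ for all $\gamma\in\Gamma$. An antiunitary with square $1$ or $-1$ is a real or quaternionic structure, respectively. If $|\Gamma|=4$, then $TPT^{-1}=Q^2P$. This gives the following list, in which every $W$ is irreducible over $\mathbb R$.

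| $\Gamma$ | $\mathfrak g_\Gamma$ | $W$ |
|---|---|---|
| $\{1\}$ | $\mathfrak{su}(d)$ | adjoint |
| $\{1,T\}$ | $\mathfrak{so}(d)$ | traceless real symmetric matrices |
| $\{1,P\}$ | $\mathfrak{su}(d/2)^{\oplus2}$ | complex off-diagonal block |
| $\{1,Q\}$ | $\mathfrak{so}(d)$ or $\mathfrak{usp}(d)$ | adjoint |
| all, $Q^2=1$ | $\mathfrak{so}(d/2)^{\oplus2}$ | real off-diagonal block |
| all, $Q^2=-1$ | $\mathfrak{su}(d/2)$ on $\mathbb C^{d/2}\oplus\overline{\mathbb C^{d/2}}$ | $\mathrm{Sym}^2\mathbb C^{d/2}$ |

**Proposition C.1** *In case (a) of Theorem 3.1, and in case (b) with $k=1$, we have $\mathfrak g=\mathfrak g_\Gamma+\mathbb R1$, and $\|v\|_2\le\mathrm{poly}\cdot\delta(v)$ for all $v\perp\mathcal V_0$.*

The rest of this appendix proves the proposition. Write $Z_I=\prod_{l\in I}Z_l$. In $h_{ij}(\zeta)Z_I$ we always take $i,j\notin I$ and $|\zeta|=1$.

### C.1 THREE QUBITS

**Lemma C.2** *Let $ac\ne|b|^2$. Let $(i,j)$ be an arc and $l$ a third qubit adjacent to $i$ or $j$. The following operators are cheap:*

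1. *if $\alpha\ne0$ and $\beta\neq0$, all $h_{ij}(\zeta)$ and $h_{ij}(\zeta)Z_l$;*
2. *if $\alpha\ne0$ and $\beta=0$, the operators $h_{ij}(\omega)$ and $h_{ij}(i\omega)Z_l$;*
3. *if $\alpha=0$ and $\beta\ne0$, all $h_{ij}(\zeta)$.*

*Proof.* Label the three qubits $1,2,3$ along the path, with $\{i,j\}=\{1,2\}$, and keep one arc on each edge. Single-qubit phases make both hopping amplitudes positive. The two generators vanish on weights $0$ and $3$. On weight one, in the basis $e_1,e_2,e_3$ of particle positions, they are

$$A=\begin{pmatrix}a_1&|b|&0\\|b|&a_2&0\\0&0&0\end{pmatrix},\qquad A'=\begin{pmatrix}0&0&0\\0&a_3&|b|\\0&|b|&a_4\end{pmatrix},\qquad\{a_1,a_2\}=\{a_3,a_4\}=\{a,c\}.$$

On weight two, in the basis of hole positions, they are the matrices $\tilde A,\tilde A'$ obtained by exchanging $a_1\leftrightarrow a_2$ and $a_3\leftrightarrow a_4$.

The kernels of $A$ and $A'$ are $\mathbb Ce_3$ and $\mathbb Ce_1$. So their commutant is diagonal, and it is scalar because $b\neq0$. The same holds on weight two. The derived algebra $\mathfrak l$ of the generated Lie algebra therefore contains the blockwise traceless parts of both generators. It projects onto $\mathfrak{su}(3)$ or $\mathfrak{so}(3)$ in each block.

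Let $(A^\sharp,A'^\sharp)$ be either $(A,A')$ or $(\tilde A,\tilde A')$. Suppose an antiunitary $\Theta$ satisfies

$$\Theta A\Theta^{-1}=t-A^\sharp,\qquad\Theta A'\Theta^{-1}=t-A'^\sharp,$$

where taking traces forces $t=4\alpha/3$. Then $\Theta e_3$ and $\Theta e_1$ are $t$-eigenvectors of $A^\sharp$ and $A'^\sharp$.

If $\alpha\neq0$, these vectors lie in $\mathrm{span}(e_1,e_2)$ and $\mathrm{span}(e_2,e_3)$, and both have a nonzero $e_2$ component. This contradicts their orthogonality. If $\alpha=0$ and $A^\sharp=A$, then $\Theta e_1\in\mathbb Ce_1$, so $a_1=-a_1$ and $\beta=0$. Hence $\mathfrak{so}(3)$ is excluded in all three cases, and by symmetry in both blocks.

By Goursat's lemma, $\mathfrak l$ is $\mathfrak{su}(3)^{\oplus2}$ or the graph of an automorphism of $\mathfrak{su}(3)$.

In case 1, an outer automorphism has just been excluded. An inner one would give a unitary taking $(A,A')$ to $(\tilde A,\tilde A')$. It would preserve both kernels and so be diagonal, forcing $a=c$. Thus $\mathfrak l=\mathfrak{su}(3)^{\oplus2}$.

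In case 2, $\mathfrak l=\{(Y,Y)\}$, which contains $h_{12}(1)$ and $h_{12}(i)Z_3$.

In case 3, $\mathfrak l=\{(Y,-D\bar YD)\}$ with $D=\mathrm{diag}(1,-1,1)$, which contains every $h_{12}(\zeta)$.

Finally, $\mathfrak l$ has a basis of iterated brackets depending only on the gate and the two orientations. Eq. 6 makes its bounded elements cheap. ∎

### C.2 ROUTING

For an arc $(i,j)$, put $w_{ij}=e^{i\pi h_{ij}(\omega)/2}$. This is a swap up to phases, with

$$w_{ij}\sigma_i^+w_{ij}^\dagger=i\omega\,\sigma_j^+Z_i,\qquad w_{ij}\sigma_j^+w_{ij}^\dagger=i\bar\omega\,\sigma_i^+Z_j,\qquad w_{ij}Z_iw_{ij}^\dagger=Z_j .$$

Place a token on each qubit. Let $w_{ij}^{\pm1}$ exchange two tokens, and record displacement $+1$ for the one moving along the arc and $-1$ for the other. Suppose a word $U$ moves tokens $i,j$ to $i',j'$ with total displacements $m_i,m_j$. Put $m=m_j-m_i$. Then

$$Uh_{ij}(\zeta)Z_IU^\dagger=\pm h_{i'j'}\big((i\omega)^m\zeta\big)Z_{I'},\qquad|I'|\equiv|I|+m\pmod2 .\tag{8}$$

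To check this, consider one letter. If it moves neither token, it permutes $I$. If it moves exactly one, it changes $m$ by $\pm1$ and toggles one $Z$. If it exchanges the two, it changes $m$ by $\pm2$ and leaves $I$ unchanged. In each case the displayed relations give the phase.

The twisted swaps $\tau_{ij}(\nu)=1-E_{ij}+h_{ij}(\nu)$ satisfy $\tau_{ij}\sigma_i^+\tau_{ij}=\nu\sigma_j^+$. So a word in them satisfies $U\tau_{ij}(\zeta)U^\dagger=\tau_{i'j'}(\nu^m\zeta)$.

We need two kinds of words.

**Transport.** Any two tokens can be exchanged along a simple path by at most $2n$ letters, returning all other tokens with zero displacement. Hence any four tokens can be moved to prescribed positions by $O(n)$ letters.

**Loops.** For any $i\ne j$ there is a word of $O(n^2)$ letters that returns all tokens and has $m_j=g$ and $m_i=0$.

Indeed, take a simple cycle or a two-way edge, of net length $u$. Exchange the endpoints of one of its arcs along the rest of the cycle, and then across that arc. All tokens return, and only these two are displaced, by $\pm u$. Conjugating by a transport word assigns these displacements to $j$ and to a third token different from $i$.

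Now take a shortest representation of $g$ as a sum of such numbers $\pm u$, where $|u|\le n$. Its terms can be ordered so that all partial sums lie in $[-n,n]$. The partial sums are distinct by minimality, so there are at most $2n$ terms.

### C.3 DRESSED HOPPING

We first reduce the singular gates to Lemma C.2.

If the gate is tilted and all edges are two-way, use the cheap generator $2H_{ij}-H_{ji}$. Its parameters are $(\alpha,3\beta,2b-\bar b)$. It is nonsingular because $\alpha^2=\beta^2+|b|^2$, so case 1 applies.

If $a=c=\pm|b|$, then $H_{ij}=a(1-\tau_{ij}(\nu))$ with $\nu=-b/a$. Here $\nu^g\ne1$, since we are not in case (c). Each $\tau_{ij}(\nu)=-ie^{i\pi\tau_{ij}(\nu)/2}$ is a short word up to a phase. Loops therefore make $\tau_{ij}(\nu^{1\pm g})$ cheap. Moreover,

$$\tau_{ij}(\nu^{1+g})+\tau_{ij}(\nu^{1-g})-2\tau_{ij}(\nu)=-|\nu^g-1|^2h_{ij}(\nu),\qquad|\nu^g-1|\ge\Delta/4 .$$

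So $H_{ij}+h_{ij}(b)$ is cheap. It is nonsingular with the same $\omega$, and case 2 applies.

The only gates left over have $a=c=0$, which we call case 4. In all four cases $h_{ij}(\omega)$ is cheap on every arc, so the words of C.2 are short.

**Lemma C.3** *If $h_{ij}(\zeta)Z_I$ is cheap, then so is $h_{ij}(\zeta)Z_{I'}$ whenever $|I'|\equiv|I|\pmod2$.*

*Proof.* For $k=1$ these operators coincide on $\mathcal H$. Otherwise we are in case (a) of the theorem. We find distinct qubits $r,s,t,u$ and a phase $\zeta'$ such that $h_{rs}(\zeta')Z_t$ and $h_{rs}(\zeta')Z_u$ are both cheap.

If some vertex $t$ has three neighbors $r,s,u$, conjugate the hopping on $\{r,t\}$ by the letter on $\{t,s\}$. This gives the first operator. Conjugating again by the letter on $\{t,u\}$ gives the second. If there is no such vertex, then $\alpha\ne0$ and $G$ contains a path $t,r,s,u$ with $(r,s)$ an arc. Lemma C.2 then gives both operators.

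Consequently

$$\exp\!\big(\tfrac{i\pi}2h_{rs}(\zeta')(Z_t-Z_u)\big)=(-1)^{(x_r+x_s)(x_t+x_u)}$$

is a short word. Conjugating a diagonal matrix by a transport word only permutes its variables. So this is a short word for any four distinct qubits.

Given distinct $t,u\notin\{i,j\}$, choose a fifth qubit $s$. Conjugation by $(-1)^{(x_i+x_s)(x_t+x_u)}$ multiplies $h_{ij}(\zeta)Z_I$ by $Z_tZ_u$. At most $n$ such steps turn $I$ into $I'$. ∎

Call $(\zeta,\epsilon)$ a *label* of the pair $(i,j)$ if $h_{ij}(\zeta)Z_I$ is cheap for all $|I|\equiv\epsilon\pmod 2$. Let $\Lambda_\epsilon\subseteq\mathbb C$ be the real span of the labels of parity $\epsilon$ constructed next. We claim

$$\dim(\Lambda_0+\Lambda_1)\ge\frac2{|\Gamma|}\ \text{ if }2k\ne n,\qquad\dim\Lambda_0+\dim\Lambda_1\ge\frac4{|\Gamma|}\ \text{ if }2k=n.\tag{9}$$

Transport multiplies all labels by a common phase and shifts all parities equally, so it suffices to consider an arc. Put $\lambda=(i\omega)^g$. By Eq. 8, a loop sends $(\zeta,\epsilon)$ to $(\lambda\zeta,\epsilon+g)$.

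- *Case 1.* We have $\Lambda_0=\Lambda_1=\mathbb C$.
- *Case 2.* The space $\Lambda_0$ contains $\omega$ and $\omega^{1+g}$, and $\Lambda_1$ contains $i\omega$ and $i\omega^{1+g}$. Their sum is $\mathbb C$. Each equals $\mathbb C$ unless $\omega^{2g}=1$, and then $P\in\Gamma$ at half filling.
- *Case 3.* We have $\Lambda_0=\mathbb C$. Also $\Lambda_1=\mathbb C$ unless $g$ is even, and then $Q\in\Gamma$ at half filling.
- *Case 4.* We have the labels $(\omega\lambda^r,rg)$ for $0\le r\le3$. The first two are independent unless $\lambda^2=1$, which means $T\in\Gamma$. This settles $2k\ne n$. It also settles half filling with $g$ even, where $Q\in\Gamma$. For $g$ odd, both $\Lambda_\epsilon$ are nonzero. Both equal $\mathbb C$ unless $\lambda^2=\pm1$, and then $T$ or $P$ lies in $\Gamma$.

This proves Eq. 9. Each independent pair used above can be taken with ratio $z\in\{i,\omega^g,\lambda,\lambda^2\}$, and then $|\mathrm{Im}\,z|=|z^2-1|/2\ge\Delta/4$. So the resulting bases have condition number $O(1/\Delta)$.

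### C.4 TWO-LEVEL ROTATIONS

Write $\bar x$ for the complement of $x$, and $F_{xy}(\zeta)=\zeta|y\rangle\langle x|+\bar\zeta|x\rangle\langle y|$. For $x,y\in\Omega$ with $y\notin\{x,\bar x\}$, let $\mathfrak m_{xy}$ be the set of elements of $\mathfrak g_\Gamma$ of the form

$$F_{xy}(\zeta)+F_{\bar y\bar x}(\zeta'),\qquad\zeta,\zeta'\in\mathbb C .$$

Here and below, the second summand is present only at half filling. The symmetries $P$ and $Q$ exchange the two summands, and $T$ acts on each as a reflection. Hence $\dim\mathfrak m_{xy}$ equals $2/|\Gamma|$, or $4/|\Gamma|$ at half filling. Let $\mathcal N_{xy}^2$ be the sum of $N(A)^2$ over an orthonormal basis of $\mathfrak m_{xy}$.

Fix a pair $(i,j)$ and a label $(\zeta,\epsilon)$. A string $z$ of weight $k-1$ on the other qubits determines strings $x$ and $y$, with the extra particle at $i$ and $j$ respectively. Put

$$A_z=F_{xy}(\zeta)+(-1)^\epsilon F_{\bar y\bar x}(\zeta).$$

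For $|I|\equiv\epsilon$ we have

$$h_{ij}(\zeta)Z_I=\sum_z(-1)^{\sum_{l\in I}z_l}A_z ,$$

where at half filling the sum takes one string from each complementary pair. These sign functions are orthonormal on the sets $I$ of parity $\epsilon$. Hence each $A_z$ lies in $\mathfrak g$, and Parseval's identity gives

$$\sum_zN(A_z)^2=\mathbb E_I\,N\big(h_{ij}(\zeta)Z_I\big)^2\le\mathrm{poly}\cdot\delta(v)^2 .$$

This bounds exponentially many two-level terms together at polynomial cost.

Each $A_z$ is traceless, so it lies in $\mathfrak m_{xy}$. By Eq. 9, at most four labels give a basis of $\mathfrak m_{xy}$ with condition number $O(1/\Delta)$. Write $x\sim y$ if $y$ is obtained from $x$ by moving one particle. Summing over $(i,j)$ gives

$$\sum_{x\sim y}\mathcal N_{xy}^2\le\mathrm{poly}\cdot\delta(v)^2,\qquad\mathfrak m_{xy}\subseteq\mathfrak g\ \text{ for }x\sim y.\tag{10}$$

For general $y\notin\{x,\bar x\}$, take a shortest path $x=x_0\sim\dots\sim x_\ell=y$. It contains no complementary pair. For $r\ge1$, choose an operator $A^{(r)}\in\mathfrak m_{x_rx_{r+1}}$ of the form $A_z$.

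Up to phases, $e^{i\pi A^{(r)}/2}$ sends $x_r$ to $x_{r+1}$ and fixes $x_0$. At half filling it does the same for their complements. It commutes with $\Gamma$, so conjugation by it maps $\mathfrak m_{x_0x_r}$ isometrically onto $\mathfrak m_{x_0x_{r+1}}$. Thus $\mathfrak m_{xy}\subseteq\mathfrak g$. By Eq. 7 and Cauchy–Schwarz,

$$\mathcal N_{xy}^2\le Kn\sum_{r=0}^{\ell-1}\mathcal N_{x_rx_{r+1}}^2 .$$

Choose each shortest path uniformly at random. Qubit permutations act transitively on the $dk(n-k)/2$ edges $x\sim y$. So every edge is used by the same expected number of paths, which is at most $2dn/(k(n-k))\le4d$. With Eq. 10,

$$\sum_{x,y}\mathcal N_{xy}^2\le d\cdot\mathrm{poly}\cdot\delta(v)^2.\tag{11}$$

### C.5 THE CASIMIR OPERATOR

Partition $\Omega$ into singletons, or into pairs $\{x,\bar x\}$ at half filling. Then $\mathfrak g_\Gamma=\mathfrak d\oplus\mathfrak m$ orthogonally, where $\mathfrak d$ is block diagonal and $\mathfrak m$ is the sum of the distinct spaces $\mathfrak m_{xy}$.

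Since $i[\mathfrak d,\mathfrak m]\subseteq\mathfrak m$, the algebra generated by $\mathfrak m$ is a nonzero ideal of $\mathfrak g_\Gamma$. When $\mathfrak g_\Gamma$ has two simple factors, $A_z$ lies in neither, because $A_z^2$ projects onto two whole blocks and so meets both eigenspaces of $P$. Hence $\mathfrak g=\mathfrak g_\Gamma+\mathbb R1$.

For $\mathfrak{su}(m)$, $\mathfrak{so}(m)$ and $\mathfrak{usp}(m)$ with the trace form of $\mathbb C^m$, the standard highest-weight formula shows that the Casimir eigenvalue of every nontrivial irreducible representation is at least an absolute constant times $m$. So for $v\perp\mathcal V_0$, the sum of $N(A)^2$ over an orthonormal basis of $\mathfrak g_\Gamma$ is at least $c_0d\|v\|_2^2$, with $c_0>0$ absolute.

The part $\mathfrak d$ contributes at most $32\|v\|_2^2$. Indeed, $\hat A$ is a sum of four terms, each acting as $A$ or $-A^{\mathsf T}$ on one tensor factor. Also $\sum A^2\le2$ over an orthonormal basis of $\mathfrak d$, because the blocks have size at most two. With Eq. 11,

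$$(c_0d-32)\|v\|_2^2\le d\cdot\mathrm{poly}\cdot\delta(v)^2 .$$

This proves the inequality for $d\ge64/c_0$. Since $n\le d$, only finitely many weights and layouts remain. For each of them $\delta$ is a norm on $\mathcal V_0^\perp$, and we enlarge $K$. ∎

## D DETAILED PROOF OF THEOREM 3.1

**Case (a).** Proposition C.1 and Lemma B.1 give Eq. 2, since $\|Z_1\|_2^2=d$ and a layer has fewer than $n^2$ gates. It remains to evaluate Lemma B.2 on the single module $W$.

The projection onto $W$ is $|\Gamma|^{-1}\sum_\gamma\chi(\gamma)\,\gamma(\cdot)\gamma^{-1}$, minus the projection onto the identity when $\iota\ne0$. Hence

$$\|\rho_W\|_2^2=\frac{\kappa-\iota/d}{|\Gamma|},\qquad\|O_W\|_2^2=\frac{4k(n-k)d}{n^2}.$$

We compute the trace of $\gamma(\cdot)\gamma^{-1}$, and of its product with $[H,[H,\cdot]]$, for each $\gamma$.

- For $\gamma=1$ the traces are $d^2$ and $2d^2\sigma^2$.
- For $\gamma=P$ both vanish, because $\mathrm{Tr}P=\mathrm{Tr}(PH)=0$.
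- For antiunitary $\gamma$, the complex-linear extension is $\vartheta(A)=\gamma A^\dagger\gamma^{-1}$. Evaluating on matrix units shows that $A\mapsto M\vartheta(A)M'$ has trace $\gamma^2\,\mathrm{Tr}(M\vartheta(M'))$. Here $\vartheta(H)=-H$ and $\mathrm{Tr}H=0$, so the traces are $\gamma^2d$ and $4\gamma^2d\sigma^2$.

Therefore

$$\dim W=\frac{d^2+\eta d-\iota}{|\Gamma|},\qquad t_W=\frac{2d(d+2\eta)\sigma^2}{|\Gamma|},\tag{12}$$

and Lemma B.2 gives Eq. 3.

**Case (b).** Under the Jordan–Wigner map, each $H_{ij}$ is the second quantization of its weight-one matrix. The only change is a factor $(-1)^{k-1}$ on the hopping across the closing edge of a cycle. Hence $C=1-2\,\mathrm{Tr}(uRu^\dagger|1\rangle\langle1|)$, where $u$ is the corresponding weight-one circuit.

The extra sign does not affect Proposition C.1. It is removed by the phases in Lemma C.2, labels matter only up to sign, and $T$ remains a symmetry. Apply Lemma B.1 with $\rho=R$, where $\|R\|_2^2\le k$. Then apply Lemma B.2 and Eq. 12 with

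$$d=n,\qquad\sigma^2=\frac{2(a^2+|b|^2)}n,\qquad\|O_W\|_2^2=\frac{4(n-1)}n,\qquad\rho_W=R_0 .$$

This gives Eq. 4.

**Case (c).** Conjugation by $D_\nu^\dagger$ turns $H_{ij}$ into $a(1-\mathrm{SWAP}_{ij})$. By transport, every $\mathrm{SWAP}_{ij}$ is cheap. We use two earlier results.

- Liang & Zhu (2026, Theorem 1.1): on the open $n$-qubit chain, let $M_i$ project onto the range of $\widehat{\mathrm{SWAP}}_{i,i+1}$. The least positive eigenvalue of $\sum_iM_i$ is at least $c_*/n^2$, for an absolute $c_*>0$.
- Marin (2007); see also Marvian et al. (2024): for $n\ge5$, the gates $e^{i\theta\,\mathrm{SWAP}_{ij}}$ generate a group containing the product of the special unitary groups of the distinct irreducible $S_n$-modules occurring in $n$ qubits.

The operators $\widehat{\mathrm{SWAP}}$ have integer spectrum, so $M_i\le\widehat{\mathrm{SWAP}}_{i,i+1}^2$. Their common kernel is the same for all connected graphs, by transport. The first result therefore gives $\|v\|_2\le\mathrm{poly}\cdot\delta(v)$ on $\mathcal V_0^\perp$, and Lemma B.1 applies.

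We have $m_0=1$ and $m_r\ge4$ for $r\ge1$. By the second result, the traceless diagonal blocks and the off-diagonal blocks are pairwise inequivalent irreducible real modules. On sector $r$, the operator $H$ is $2a$ times a projector of rank $f_rm_r$. This follows from $\sum_{i<j}(1-\mathrm{SWAP}_{ij})=r(n-r+1)$ on that sector. The data for Lemma B.2 are:

| Block | $\dim W$ | $\lVert\rho_W\rVert_2^2$ | $\lVert O_W\rVert_2^2$ | $t_W$ |
|---|---|---|---|---|
| $r<s$ | $2m_rm_s$ | $2w_rw_s$ | $2\lVert O_{rs}\rVert_2^2$ | $8a^2m_rm_s(f_r+f_s-2f_rf_s)$ |
| $r=s\ge1$ | $m_r^2-1$ | $w_r^2(1-1/m_r)$ | $\lVert O_{rr}\rVert_2^2$ | $8a^2m_r^2f_r(1-f_r)$ |

Summing gives Eq. 5. ∎

## E DETAILED PROOF OF THEOREM 3.2

**The layout.** A tilted generator is $a+c$ times a rank-one projector. Orient all path edges in the same direction, chosen so that after single-qubit phases the projector $P_e$ on qubits $e,e+1$ has range

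$$|s\rangle=\frac{|10\rangle-q|01\rangle}{\sqrt{1+q^2}} .$$

Add the reversed arcs on $\{1,2\}$ and $\{2,3\}$.

**Universality.** Apply Lemma C.2, case 1, to the generators $2H_{ij}-H_{ji}$ on the first two edges. Then $\mathfrak g$ contains every $h_{12}(\zeta)$ and $h_{23}(\zeta)$, and hence $S_{12}$ and $S_{23}$.

Suppose $S_{j-1,j}\in\mathfrak g$. Bracketing it once and twice with the gate on $\{j,j+1\}$ gives two independent hopping terms on that edge. Their bracket gives $S_{j,j+1}$. Subtracting these terms from the gate gives $E_{j,j+1}$, since $\alpha\ne0$.

By induction, $\mathfrak g$ contains the reversed gate on every edge. So it is the algebra of the two-way path, which is universal by Proposition C.1. For fixed $n$, Lemma B.1 holds with some finite $\Lambda$, and the calculation in Apx. D(a) gives (i).

**One excitation above a domain wall.** On $n-2$ qubits, let $\Psi$ be the unit vector of weight $k-1$ with amplitudes proportional to $q^{\ell(x)}$. Here $\ell(x)$ is the total distance of the particles from their right-packed positions. Every adjacent projector annihilates $\Psi$.

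For $1\le e\le n-1$, let $\psi_e\in\mathcal H$ have $|s\rangle$ on qubits $e,e+1$ and $\Psi$ on the remaining qubits, in order. The input state is $\psi=\psi_1$.

Put $\varrho=q/(1+q^2)<\frac12$. Direct contraction gives, for $x\in\{0,1\}$,

$$\langle s|_{23}\big(|s\rangle_{12}|x\rangle_3\big)=-\varrho|x\rangle_1,\qquad\langle s|_{12}\big(|x\rangle_1|s\rangle_{23}\big)=-\varrho|x\rangle_3 .$$

Consequently

$$P_e\psi_e=\psi_e,\qquad P_{e\pm1}\psi_e=-\varrho\,\psi_{e\pm1},\qquad P_f\psi_e=0\ \text{ for }|f-e|\ge2.\tag{13}$$

The Gram matrix of the $\psi_e$ is thus tridiagonal with entries $1$ and $-\varrho$. It does not depend on $k$, and its eigenvalues lie in $[1-2\varrho,1+2\varrho]$.

For $k=1$ these vectors are $\phi_e=(|e\rangle-q|e+1\rangle)/\sqrt{1+q^2}$, where $|e\rangle$ denotes one particle at site $e$. Let $\mathcal K$ be their span, of dimension $n-1$. By Eq. 13, the map $\Phi:\phi_e\mapsto\psi_e$ is an isometry from $\mathcal K$ into $\mathcal H$, and

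$$P_f\Phi=\Phi\,|\phi_f\rangle\langle\phi_f| .$$

**The reversed gates.** Let $n_1=\lfloor n/4\rfloor$. The particle displacements in $\Psi$ form an integer partition of $\ell(x)$. A particle among the first $n_1$ sites forces $\ell(x)\ge n-k-n_1\ge n/4$. This event has probability at most

$$q^{n/4}\prod_{j\ge1}(1-q^j)^{-1}\le Kq^{n/4}.\tag{14}$$

It follows that, for $e<n_1$, the vector $\psi_e$ is within $Kq^{n/8}$ of $\phi_e\otimes\Xi$. Here $\phi_e$ occupies the first $n_1$ qubits, and the unit vector $\Xi$ does not depend on $e$. For $e\ge n_1$, the first three qubits of $\psi_e$ are empty up to the same error.

Let $P'$ be the projector of a reversed gate. On weight one it equals $|\phi'\rangle\langle\phi'|$, with $\phi'$ supported on sites $1,2,3$. Iterating $|e\rangle=\sqrt{1+q^2}\,\phi_e+q|e+1\rangle$ yields a unit vector $\tilde\phi\in\mathrm{span}(\phi_1,\dots,\phi_{n_1-1})$ within $Kq^{n/4}$ of $\phi'$.

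Compare $P'\psi_e$ with $\langle\tilde\phi|\phi_e\rangle\Phi\tilde\phi$. For $e<n_1$, both are within $K\sqrt n\,q^{n/8}$ of $\langle\phi'|\phi_e\rangle\,\phi'\otimes\Xi$. For $e\ge n_1$, both have norm at most $Kq^{n/8}$. The Gram bounds then give

$$\big\|P'\Phi-\Phi|\tilde\phi\rangle\langle\tilde\phi|\big\|\le Knq^{n/8}.\tag{15}$$

Define an effective circuit on $\mathcal K$ with the same angles. Replace each $P_f$ by $|\phi_f\rangle\langle\phi_f|$ and each $P'$ by its $|\tilde\phi\rangle\langle\tilde\phi|$. Use the input $\phi_1$ and the observable $O=\Phi^\dagger Z_1\Phi$.

Every gate has the form $1+(e^{i\theta(a+c)}-1)\Pi$ for its projector $\Pi$. So Eq. 15 holds for the gates themselves, uniformly in $\theta$, with twice the error. Telescoping in $\partial_lC=2\,\mathrm{Re}\langle U\psi|Z_1U_+\,iH\,U_-\psi\rangle$ over at most $q^{-n/16}$ layers gives, for all angles,

$$|\partial_lC-\partial_lC_{\rm eff}|\le Knq^{n/16}.\tag{16}$$

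**Mixing of the effective circuit.** Two rank-one projectors that are neither equal nor orthogonal generate all Hermitian operators on their span. Add a third projector whose range is neither inside nor orthogonal to this span. Its bracket with the projector onto the span is a nonzero off-diagonal block. The action of $\mathfrak u(2)$ then yields all off-diagonal blocks, and hence all of $\mathfrak u(3)$.

Thus bounded Hermitian operators on $\mathrm{span}(\phi_e,\phi_{e+1},\phi_{e+2})$ are cheap. The constants do not depend on $e$, because the Gram matrix of these three vectors does not.

For $f\ge e+2$, choose a Hermitian $Y$ on $\mathrm{span}(\phi_f,\phi_{f+1})$ with $\|Y\|\le\pi$ and $e^{iY}\phi_f=\phi_{f+1}$. This unitary fixes $\phi_e$. Applying Eq. 7 to a product of at most $n$ such unitaries shows that every $\zeta|\phi_e\rangle\langle\phi_f|+\text{h.c.}$ with $|\zeta|=1$ is cheap.

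By the Gram bounds, every Hermitian operator on $\mathcal K$ of norm at most one is then cheap. The Casimir bound for $\mathfrak{su}(n-1)$ gives $\|v\|_2\le Kn^B\delta(v)$ on $\mathcal V_0^\perp$. By Lemmas B.1 and B.2, with $m=n-1$, every $Kn^B$-deep parameter satisfies

$$\mathrm{Var}[\partial_lC_{\rm eff}]=\frac{2(a+c)^2(1-1/m)\,\|O_0\|_2^2}{(m+1)(m^2-1)}+O(e^{-n}),\tag{17}$$

where $O_0$ is the traceless part of $O$.

**The size of the observable.** Write $O=1-2M$, where $M\ge0$ is the compression of the occupation of site $1$. We have $\langle\phi_1|M|\phi_1\rangle=1/(1+q^2)>\frac12$. By Eq. 14, $\langle\phi_e|M|\phi_e\rangle\le Kq^{n/4}$ for $e\ge2$.

For large $n$, the eigenvalues of $M$ therefore spread over an interval of length at least $\frac13$. Moreover,

$$\mathrm{Tr}M\le(1-2\varrho)^{-1}\sum_e\langle\phi_e|M|\phi_e\rangle\le K .$$

Hence $K^{-1}\le\|O_0\|_2^2\le K$, and Eq. 17 is $\Theta(n^{-3})$. By Eq. 16, the standard deviations of $\partial_lC$ and $\partial_lC_{\rm eff}$ differ by an exponentially small amount. This proves (ii). ∎
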